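# Perfect Localization with Arbitrarily Small Leakage Takes n + 1 Range Sensors for n ≥ 3 Generic Planar Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $m$ identical range-only sensors is placed freely in the plane to localize $n$ targets, while the information that the targets gain about each sensor must stay below a prescribed level. We call a placement *perfect* if every target receives the largest Fisher information determinant that $m$ sensors could give to that target alone. We ask when perfect placements with arbitrarily small leakage exist. For $m\ge n+2$ they exist for every arrangement of the targets. For $m=n+1$ they exist whenever an explicit determinant is nonzero, which holds for almost every arrangement. For $m\le n$ and $n\ge3$ they fail to exist for almost every arrangement. When $m\ge 2n+3$, we obtain such a placement from one linear system and the roots of one polynomial.

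## I. INTRODUCTION

We ask how many range-only sensors are needed to localize several targets as well as possible while staying hidden from them. The targets also measure ranges, so a sensor that observes them reveals something about its own position. Yoosefian Nooshabadi, Sipahi and Lessard [1] posed this as a max-min problem for the determinant of the Fisher information matrix (FIM), with a bound on the information leaked about each sensor.

The problem involves two possible conflicts. The first is among the targets, which share the same sensors. For one target the optimal geometries are known: they are those with an isotropic FIM, and they include the regular polygons centered at the target [2]–[4]. For several targets, Moreno-Salinas, Pascoal and Aranda [5] derive optimality conditions and find placements analytically and numerically. Xu et al. [6] study designs with fixed shared sensors, and Duggal et al. [7] solve a discretized min-max problem by mixed-integer programming. We know of no earlier theorem that determines how many sensors it takes to attain the single-target optimum at $n$ prescribed points at once.

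The second conflict is between localization and stealth. The FIM has been used to measure the location secrecy of a moving agent [8]. The closest work to ours is [1]. It solves the case of two sensors and two targets, where stealth costs nothing if the sensors are free, and it gives bounds for many sensors confined between two targets. For more than two free sensors it sends the sensors to infinity. It leaves $n\ge3$ targets open.

In this paper we treat any number of planar targets, with freely placed sensors and identical range-independent noise. Sending the sensors to infinity approaches the optimal value. The question is whether an actual placement attains it, so that both conflicts disappear exactly. We prove the following.

- With $m\ge n+2$ sensors, the single-target optimum is attained at all $n$ targets, for every target arrangement and every leakage level $\gamma>0$. The sensors need only be at distance $O(1/\gamma)$ as $\gamma\to0$, with a constant depending on $m$ and on the radius of the target set.
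- With $m=n+1$ sensors, it is attained for every $\gamma>0$ and almost every arrangement.
- With $m\le n$ sensors and $n\ge3$, for almost every arrangement it is not attained once $\gamma$ is small.

The existence proof perturbs a large regular polygon. The linearized equations can be singular there, so the implicit function theorem does not suffice. We show that at most two real equations remain unsolved, and we solve them by a topological argument that rotates and translates the polygon.

Section II states the problem. Section III proves existence for $m>n$, and Section IV proves the converse. Section V gives an explicit placement for $m\ge2n+3$. Section VI lists open questions.

## II. PROBLEM SETUP

We use the model of [1] with unit noise variance. We identify the plane with $\mathbb C$ and write $\mathrm i$ for the imaginary unit. The targets $T=(t_1,\dots,t_n)$ are distinct points of the disc $|z|\le\rho$, where $\rho>0$. A *placement* is a tuple $S=(s_1,\dots,s_m)\in\mathbb C^m$, with $m\ge2$ and no sensor on a target.

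Let $\theta_{ij,k}$ be the angle that $s_i,s_j$ subtend at $t_k$, and let $\beta_{k\ell,i}$ be the angle that $t_k,t_\ell$ subtend at $s_i$. Under independent Gaussian range noise, the FIM determinants for target $k$ and for sensor $i$ are [1], [2]

$$
\mathcal I_k=\sum_{i<j}\sin^2\theta_{ij,k},\qquad 
\mathcal J_i=\sum_{k<\ell}\sin^2\beta_{k\ell,i}. \tag{1}
$$

**Problem 1** (stealthy placement [1]). Given $T$ and a leakage level $\gamma>0$, maximize $\min_k\mathcal I_k$ over the *feasible* placements, namely those with $\max_i\mathcal J_i\le\gamma^2$.

The double-angle formula gives the standard identity (see [3], [4])

$$
\mathcal I_k=\frac{m^2}{4}-\frac14\left|\sum_{i=1}^m\frac{\bar t_k-\bar s_i}{t_k-s_i}\right|^2. \tag{2}
$$

We call $S$ *perfect* if $\mathcal I_k=m^2/4$ for all $k$. Every target then has FIM $\frac m2I$, so $S$ is A-, D- and E-optimal for each target separately.

**Lemma 1.** If $|s_i|>\rho$, then $\mathcal J_i\le n^2\rho^2/|s_i|^2$. Conversely, if $\mathcal J_i\le\gamma^2$, then $|s_i|\ge w/(2\gamma)-\rho$, where $w$ is the width of the thinnest strip containing the targets.

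*Proof.* Let $\varphi_k$ be the signed angle at $s_i$ from the origin to $t_k$. Then $|\sin\varphi_k|\le\rho/|s_i|$, and Lagrange's identity gives

$$
\mathcal J_i\le\Big(\sum_k\sin^2\varphi_k\Big)\Big(\sum_k\cos^2\varphi_k\Big)\le\frac{n^2\rho^2}{|s_i|^2}.
$$

If $\mathcal J_i\le\gamma^2$, every target is within $\gamma(|s_i|+\rho)$ of the line through $s_i$ and $t_1$. Hence $w\le2\gamma(|s_i|+\rho)$. ∎

**Remark 1.** Take $s_j=Re^{\mathrm i\pi j/m}$ and let $R\to\infty$. These placements are eventually feasible, and the sum in (2) tends to zero. So the supremum in Problem 1 is always $m^2/4$, and its optimal solutions are exactly the feasible perfect placements.

## III. MORE SENSORS THAN TARGETS

Throughout this section $m\ge n+1$. Let $\Delta(T)$ be the determinant of the $n\times n$ matrix obtained by evaluating, at the targets, the first $n$ functions of the list

$$
1,\quad z,\quad \bar z,\quad z^2,\quad \bar zz,\quad z^3,\quad \bar zz^2,\quad\dots
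$$

The $n!$ terms in its expansion are distinct monomials in the $t_k$ and $\bar t_k$. Hence $\Delta(T)\neq0$ for almost every $T$. For $n=3$ this condition says that the targets are not collinear.

We prepare the existence theorem in three steps.

*a) A polynomial form of the problem.* For $S\in\mathbb C^m$ define

$$
P(z)=\prod_i(z-s_i),\qquad Q(z)=\sum_i\bar s_i\frac{P(z)}{z-s_i},\qquad N_S(z)=\bar zP'(z)-Q(z).
$$

The sum in (2) equals $N_S(t_k)/P(t_k)$. If the sensors are distinct, $Q$ is the unique polynomial of degree less than $m$ with

$$
Q(s_i)=\bar s_iP'(s_i),\qquad i=1,\dots,m. \tag{3}
$$

If, in addition, they lie on the unit circle and $P'(0)=0$, then (3) gives $Q=P'/z$. In that case

$$
N_S(z)=(|z|^2-1)\,P'(z)/z. \tag{4}
$$

Let $V_0$ be the space of constants. For $j\ge1$, let $V_j$ be the complex span of $z^j$ and $\bar zz^{j-1}$, both of which have *degree* $j$. Put $V=V_0\oplus\dots\oplus V_m$ and

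$$
M(T)=\{f\in V: f(t_1)=\dots=f(t_n)=0\}.
$$

A placement $S$ is perfect if and only if $N_S\in M(T)$.

*b) Shrinking the targets.* Call a complex subspace $M\subset V$ *admissible* if

- it has codimension $n$,
- $1\notin M$, and
- $zf\in M$ whenever $f\in M$ has degree less than $m$.

The space $M(T)$ is admissible; its codimension is $n$ by Lagrange interpolation.

Moving the sensors away is equivalent to shrinking the targets. Set $(D_\varepsilon f)(z)=f(z/\varepsilon)$ for $\varepsilon>0$, so that $D_\varepsilon M(T)=M(\varepsilon T)$. Given an admissible $M$, choose a basis whose top-degree parts are linearly independent. As $\varepsilon\to0$, the function $\varepsilon^{\deg f}D_\varepsilon f$ tends to the top-degree part of $f$. Therefore, in the Grassmannian,

$$
D_\varepsilon M\to M^\circ=\bigoplus_{j=0}^m M^\circ_j, \tag{5}
$$

where $M_j^\circ\subset V_j$ consists of the degree-$j$ parts of those elements of $M$ that have degree at most $j$.

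Admissibility gives $M_0^\circ=0$ and $zM_j^\circ\subset M_{j+1}^\circ$ for $j<m$. So $\dim M_j^\circ$ is nondecreasing in $j$. It reaches $2$, since otherwise the codimension would be at least $m+1$. Thus there are integers $1\le a\le b$ such that $\dim M^\circ_j$ is $0$ for $j<a$, is $1$ for $a\le j<b$, and is $2$ for $j\ge b$. Counting the codimension gives

$$
a+b=n+1.
$$

Limits like (5), and degree pairs like $(a,b)$, are familiar from interpolation theory [9], [10].

We work under one of two conditions:

- **(C1)** $m\ge n+2$, and $M$ is any admissible subspace.
- **(C2)** $m=n+1\ge4$, and $M=M(T)$ with $\Delta(T)\neq0$.

Under (C2), no nonzero combination of the first $n$ listed functions belongs to $M$. For odd $n$ this forces $a=b=(n+1)/2$. For even $n$ it forces $a=n/2$, $b=a+1$ and $z^a\notin M^\circ$.

Set

$$
H=b-1,\qquad \kappa=m-2-H.
$$

Then $V_j\subset M^\circ$ for $H<j\le m$. We have $\kappa\ge a\ge1$ under (C1), and $\kappa=a-1\ge1$ under (C2). Fix a complex-linear surjection $A_0:V\to\mathbb C^n$ with kernel $M^\circ$.

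*c) Linearizing at a regular polygon.* For $\vartheta\in\mathbb R$ and small $x\in\mathbb C^{m-1}$, let $S(\vartheta,x)$ consist of the roots of

$$
P(z)=z^m-e^{2\mathrm i\vartheta}+p(z),\qquad p(z)=e^{\mathrm i\vartheta}\sum_{k=1}^{m-1}x_kz^k.
$$

These roots are simple and close to the unit circle. Translate them by $-\zeta$ and define

$$
F(\vartheta,x,\zeta)=e^{-\mathrm i\vartheta}N_{S(\vartheta,x)-\zeta}\in V.
$$

The map $F$ is smooth. Since $(\vartheta+\pi,-x)$ and $(\vartheta,x)$ give the same $P$,

$$
F(\vartheta+\pi,-x,\zeta)=-F(\vartheta,x,\zeta). \tag{6}
$$

By (4) and the identity $N_{S-\zeta}(z)=N_S(z+\zeta)$,

$$
F(\vartheta,0,\zeta)=me^{-\mathrm i\vartheta}\big[(\bar z+\bar\zeta)(z+\zeta)^{m-1}-(z+\zeta)^{m-2}\big].
$$

The map $A_0$ annihilates all terms of degree above $H$, so

$$
A_0F(\vartheta,0,\zeta)=-m\binom{m-2}{H}e^{-\mathrm i\vartheta}\zeta^\kappa A_0(z^H)+O(|\zeta|^{\kappa+1}). \tag{7}
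$$

In particular, $A_0F(\vartheta,0,0)=0$.

Next we differentiate in $x$ at $x=0$, $\zeta=0$. A root $s$, with $s^m=e^{2\mathrm i\vartheta}$, moves to first order by $\dot s=-p(s)/(ms^{m-1})$. At $x=0$ we have $Q=mz^{m-2}$. By (3), the first-order change $q$ of $Q$ satisfies

$$
\begin{aligned}
q(s)&=\bar s\,p'(s)+ms^{m-3}\dot s+ms^{m-1}\overline{\dot s}\\
&=e^{\mathrm i\vartheta}\sum_{k=1}^{m-1}\big[(k-1)x_ks^{k-2}-\bar x_ks^{m-2-k}\big].
\end{aligned}
$$

After substituting $s^{-1}=e^{-2\mathrm i\vartheta}s^{m-1}$, both sides are polynomials of degree less than $m$ that agree at $m$ points. This determines $q$. Since $A_0(z^{m-1})=0$, the derivative of $A_0F$ with respect to $x$ at $(\vartheta,0,0)$ is the real-linear map

$$
Lx=A_0\sum_{k=1}^{m-1}\Big[x_k\big(k\bar zz^{k-1}-(k-1)z^{k-2}\big)+\bar x_kz^{m-2-k}\Big], \tag{8}
$$

where $z^{-1}$ is read as $0$. Note that $L$ does not depend on $\vartheta$.

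Let $\mathcal K$ be the real vector space of complex-linear functionals $\psi$ on $\mathbb C^n$ such that $\operatorname{Re}\psi(Lx)=0$ for all $x$. Its dimension is the real codimension of the range of $L$. The next lemma bounds this dimension independently of $n$.

**Lemma 2.** Under (C1) or (C2), $\dim_{\mathbb R}\mathcal K\le2$. If the dimension is $2$, then some $\psi\in\mathcal K$ has $\psi(A_0(z^H))\ne0$.

*Proof.* For $\psi\in\mathcal K$ put

$$
c_j=\psi(A_0(z^j)),\qquad d_j=\psi(A_0(\bar zz^{j-1})),\qquad c_{-1}=0.
$$

Then $c_j=d_j=0$ for $j>H$. Write $j^*=m-4-j$. Collecting the coefficient of $x_{j+2}$ in $\operatorname{Re}\psi(Lx)=0$ gives

$$
(j+1)c_j-\bar c_{j^*}=(j+2)d_{j+2},\qquad -1\le j\le m-3. \tag{9}
$$

Hence the sequence $c$ determines $\psi$. Taking $j>H$ in (9) shows that $c$ is supported in $[H^*,H]$, where $H^*=\kappa-2\ge-1$. Taking $j=H-1$ and $j=H$ gives

$$
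\bar c_{h^*}=(h+1)c_h,\qquad h\in\{H-1,H\}. \tag{10}
$$

If $a<b$, then $M_a^\circ$ is spanned by $z^{a-1}(\bar z-\lambda z)$ for some $\lambda\in\mathbb C$, or by $z^a$. Multiplying by powers of $z$, we see that one of the following holds for all $\psi\in\mathcal K$:

- **(A)** $d_j=\lambda c_j$ for all $j\ge a$.
- **(B)** $a<b$, and $c_j=0$ for all $j\ge a$.

If $a=b$, then (A) holds with $\lambda=0$. Cases 1–3 below assume (C1), which gives $H^*\ge a-2$.

*Case 1: (C1) and (B).* The support of $c$ lies in $[H^*,a-1]$, hence in $\{H^*,H^*+1\}$. Since $H\ge a$, we have $c_H=0$, and so $c_{H^*}=0$ by (10). Only $c_{H^*+1}$ can be nonzero. The relation $\bar c_{H^*+1}=Hc_{H-1}$ forces it to vanish if $H-1\neq H^*+1$, and to be real otherwise. Thus $\dim\mathcal K\le1$.

*Case 2: (C1) and (A) with $\lambda=0$.* Equation (9) reads $\bar c_{j^*}=(j+1)c_j$ on $[H^*,H]$. Applying it twice gives $c_j=(j+1)(j^*+1)c_j$. So $c_j=0$ unless $j=j^*=0$, in which case $c_0$ is real. Thus $\dim\mathcal K\le1$.

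*Case 3: (C1) and (A) with $\lambda\ne0$.* Put $v_j=(c_j,\bar c_{j^*})$. Let $H^*\le j\le H-2$, so that both $j^*$ and $j+2$ are at least $a\ge1$. The conjugate of (9) at index $j^*-2$, and (9) at index $j$, read

$$
\begin{aligned}
\bar\lambda j^*\,\bar c_{j^*}&=(j^*-1)\bar c_{j^*-2}-c_{j+2},\\
(j+1)c_j&=\bar c_{j^*}+\lambda(j+2)c_{j+2}.
\end{aligned}
$$

Together with $c_{-1}=0$, these express $v_j$ as a complex-linear function of $v_{j+2}=(c_{j+2},\bar c_{j^*-2})$. By (10), $v_h=c_h\,(1,h+1)$ for $h\in\{H-1,H\}$. By downward induction, each $v_j$ with $H^*\le j\le H$ is a fixed vector times $c_h$, where $h\in\{H-1,H\}$ has the parity of $j$. In particular, $c_{H-1}$ and $c_H$ determine $\psi$.

Now fix $h\in\{H-1,H\}$, and let $h'\in\{H-1,H\}$ have the parity of $h^*$. If $h\ge H^*$, then $h^*\in[H^*,H]$, and the second entry of $v_{h^*}$ gives

$$
\bar c_h=\mu_hc_{h'}
$$

with a constant $\mu_h$ independent of $\psi$. If $h<H^*$, the same relation holds with $\mu_h=0$.

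For even $m$ we have $h'=h$, so each of $c_{H-1}$ and $c_H$ is confined to a real line. For odd $m$ we have $\bar c_{H-1}=\mu_{H-1}c_H$, so $c_H$ determines $\psi$. Both assertions of the lemma follow in either situation.

*Case 4: (C2) with $n$ odd.* Here $H^*=H-2$, and (10) gives $\bar c_{H-2}=(H+1)c_H$ and $\bar c_{H-1}=Hc_{H-1}$. If $n\ge5$, then $H\ge2$, so $c_{H-1}=0$ and $c_H$ determines $\psi$. If $n=3$, then $H=1$, so $c_1=0$ and $c_0$ is real, and $\dim\mathcal K\le1$.

*Case 5: (C2) with $n$ even.* Here $H=a\ge2$ and $H^*=H-3$. Alternative (A) holds because $z^a\notin M^\circ$. Suppose $c_H=0$. Then $c_{H-3}=0$ and $d_H=0$. Equation (9) at $j=H-1$ and $j=H-2$ gives

$$
\bar c_{H-2}=Hc_{H-1},\qquad \bar c_{H-1}=(H-1)c_{H-2}.
$$

Since $H(H-1)\neq1$, we get $c=0$. So $c_H$ again determines $\psi$. ∎

We now solve the nonlinear equations. The proof starts with a standard Lyapunov–Schmidt reduction [11].

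**Proposition 1.** Assume (C1) or (C2). Then $M^\circ$ has an open neighborhood, among the complex subspaces of $V$ of codimension $n$, in which every subspace contains $N_S$ for some $S$ with distinct entries in the annulus $\frac12<|z|<2$.

*Proof.* A subspace near $M^\circ$ is the kernel of a complex-linear map $A$ near $A_0$. It suffices to find a zero of $AF$ with $x$ and $\zeta$ small.

Let $X$ be a real complement of $\ker L$. Let $\Pi$ be a real-linear projection of $\mathbb C^n$ onto the range of $L$, and put $E=\ker\Pi$. Then $\dim_{\mathbb R}E=\dim_{\mathbb R}\mathcal K\le2$. We apply the implicit function theorem, uniformly in $\vartheta$ by periodicity. It gives $\delta>0$ such that, for all $\vartheta\in\mathbb R$, $|\zeta|\le\delta$ and $\|A-A_0\|\le\delta$, the equation

$$
\Pi AF(\vartheta,x,\zeta)=0
$$

has a unique solution $x=x_A(\vartheta,\zeta)$ in a fixed small ball about $0$ in $X$. The solution is continuous in $(A,\vartheta,\zeta)$. We take the ball and $\delta$ small enough that the sensors are distinct and lie in the annulus.

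It remains to find a zero of the residual

$$
g_A(\vartheta,\zeta)=AF\big(\vartheta,x_A(\vartheta,\zeta),\zeta\big)\in E.
$$

By (6) and uniqueness, $x_A(\vartheta+\pi,\zeta)=-x_A(\vartheta,\zeta)$. Hence

$$
g_A(\vartheta+\pi,\zeta)=-g_A(\vartheta,\zeta). \tag{11}
$$

If $\dim E=0$, we are done. If $\dim E=1$, then (11) and the intermediate value theorem give a zero with $\zeta=0$.

Suppose $\dim E=2$. By Lemma 2, choose $\psi\in\mathcal K$ with $c_H=\psi(A_0(z^H))\neq0$. Uniformly in $\vartheta$,

$$
A_0F(\vartheta,x,\zeta)=A_0F(\vartheta,0,\zeta)+Lx+O(|x||\zeta|+|x|^2).
$$

Set $x=x_{A_0}(\vartheta,\zeta)$, which tends to $0$ with $\zeta$. Applying $\Pi$, and using (7) and the injectivity of $L$ on $X$, gives $x=O(|\zeta|^\kappa)$. Applying $\operatorname{Re}\psi$ instead, and using $\kappa\ge1$, gives

$$
\operatorname{Re}\psi\big(g_{A_0}(\vartheta,\zeta)\big)=-m\binom{m-2}{H}\operatorname{Re}\big(c_He^{-\mathrm i\vartheta}\zeta^\kappa\big)+O(|\zeta|^{\kappa+1}).
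$$

Fix a sufficiently small $\zeta_0\ne0$ for which $c_H\zeta_0^\kappa$ is real and negative. Then $\operatorname{Re}\psi(g_{A_0})>0$ on the compact helix

$$
\Gamma=\big\{(\vartheta,\zeta_0e^{\mathrm i\vartheta/\kappa}):0\le\vartheta\le2\pi\kappa\big\}.
$$

By continuity, $\operatorname{Re}\psi(g_A)>0$ on $\Gamma$ for all $A$ close enough to $A_0$.

For such an $A$, suppose that $g_A$ has no zero on the simply connected set $\mathbb R\times\{|\zeta|\le\delta\}$. Then $g_A$ has a continuous polar angle $\Theta$ in the plane $E$. By (11), there is a fixed odd integer $\eta$ with $\Theta(\vartheta+\pi,\zeta)-\Theta(\vartheta,\zeta)=\eta\pi$. Therefore

$$
|\Theta(2\pi\kappa,\zeta_0)-\Theta(0,\zeta_0)|=2\pi\kappa|\eta|\ge2\pi.
$$

But $\Gamma$ joins these two points, and along $\Gamma$ the vector $g_A$ stays in one open half-plane. So $\Theta$ changes by less than $\pi$, a contradiction. ∎

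We can now state the main result.

**Theorem 1.** Let $T$ consist of $n\ge1$ distinct targets in the disc $|z|\le\rho$, and let $\gamma>0$.

(i) If $m\ge n+2$, there is a feasible perfect placement of $m$ distinct sensors. It can be chosen with

$$
|s_i|\le C_m\,\rho\max(1,n/\gamma),\qquad i=1,\dots,m,
$$

where $C_m$ depends only on $m$.

(ii) If $m=n+1$ and $\Delta(T)\ne0$, there is a feasible perfect placement of $m$ distinct sensors.

In both cases the placement is a global optimum of Problem 1.

*Proof.* We begin with (ii). For $n\le2$, inscribe a regular $m$-gon (a diameter if $m=2$) in a circle through the targets, with no vertex on a target. It is perfect by (4). The leakage is zero for $n=1$. For $n=2$, the law of sines gives $\mathcal J_i=|t_1-t_2|^2/D^2$, where the diameter $D$ can be as large as we like.

For $n\ge3$, condition (C2) holds. By (5) and Proposition 1, for every small $\varepsilon$ the space $M(\varepsilon T)$ contains some $N_S$ with all $|s_i|>\frac12$. Then $S/\varepsilon$ is perfect for $T$. By Lemma 1 it is feasible once $\varepsilon$ is small enough.

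For (i), fix $n\le m-2$. We claim that there is a constant $C$ such that any $n$ distinct targets in the closed unit disc have a perfect placement of distinct sensors in $1<|z|\le C$. Suppose not. For each integer $\nu$, choose targets $T_\nu$ for which $C=\nu$ fails. After passing to a subsequence, each target converges and $M(T_\nu)$ converges to a subspace $M$ of codimension $n$.

Targets may merge in the limit, but $M$ is still admissible. Its elements vanish at the limit of the first target, so $1\notin M$. Next, let $f\in M$ have degree less than $m$, and choose $f_\nu\in M(T_\nu)$ tending to $f$. Let $W_\nu$ be the monic polynomial with roots $T_\nu$. The functions $z^{m-n}W_\nu$ and $\bar zz^{m-n-1}W_\nu$ lie in $M(T_\nu)$, have bounded coefficients, and have top-degree parts $z^m$ and $\bar zz^{m-1}$. By subtracting multiples of them that tend to zero, we may assume $\deg f_\nu<m$. Then $zf_\nu\in M(T_\nu)$, and so $zf\in M$.

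Thus (C1) holds for $M$. By (5), we can fix $\varepsilon\le\frac12$ such that $D_\varepsilon M$ lies in the open neighborhood of Proposition 1. For all large $\nu$, so does $D_\varepsilon M(T_\nu)=M(\varepsilon T_\nu)$. Hence $T_\nu$ has a perfect placement of distinct sensors in $1<|z|<2/\varepsilon$. For large $\nu$ this is a contradiction, which proves the claim.

Let $C_m$ be the largest of these constants over $n\le m-2$. Apply the claim to $T/R$, where $R=\rho\max(1,n/\gamma)$, and scale back. The sensors satisfy $R<|s_i|\le C_mR$, so the placement is feasible by Lemma 1. ∎

**Remark 2.** If the targets are not collinear, Lemma 1 shows that every feasible sensor is at distance at least of order $1/\gamma$. So the dependence on $\gamma$ in (i) cannot be improved.

## IV. NO MORE SENSORS THAN TARGETS

A perfect placement satisfies $2n$ real equations in $2m$ unknowns. Counting them is not enough, because the equations can be dependent. For example, two sensors are perfect at all other points of the circle that has them as a diameter. We first identify all such exceptions.

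Call $S$ a *ring* if its sensors lie on a circle centered at their centroid. Let $Z(S)$ be the set of zeros of $N_S$ other than the sensors. Sensors may coincide with one another in this section. The next proof is the classical argument that only lines and circles have rational Schwarz functions [12].

**Lemma 3.** If $Z(S)$ is infinite, then $S$ is a ring, and all but finitely many points of $Z(S)$ lie on its circle.

*Proof.* Consider the rational function

$$
r(z)=\frac{Q(z)}{P'(z)}=\frac{\sum_i\bar s_i/(z-s_i)}{\sum_i1/(z-s_i)}.
$$

It satisfies $r(s_i)=\bar s_i$ and $r(\infty)=\bar z_0$, where $z_0$ is the centroid. Every point of $Z(S)$ is either a zero of $P'$ or a solution of $r(z)=\bar z$. So the latter equation has infinitely many solutions, and $r$ is not constant.

Put $\tilde r(z)=\overline{r(\bar z)}$. Then $\tilde r(r(z))=z$ at infinitely many points, and hence identically. Thus $r$ has degree one. Evaluating at infinity shows that its pole is $z_0$, so $r(z)=\bar z_0+c/(z-z_0)$ with $c\neq0$. The equation $r(z)=\bar z$ becomes $|z-z_0|^2=c$. This is a circle centered at $z_0$, and it contains every sensor. ∎

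We use two standard consequences of semialgebraic triviality [13, Thm. 9.3.2]. Consider a coordinate projection restricted to a semialgebraic set $Y$.

- If the image has dimension at most $p$ and all fibers have dimension at most $q$, then $\dim Y\le p+q$.
- The points with an infinite fiber form a semialgebraic set that is empty or has dimension less than $\dim Y$.

**Theorem 2.** Let $n\ge3$ and $2\le m\le n$. For all $T$ outside a semialgebraic set of real dimension less than $2n$, the following hold.

(i) There is $\gamma_0(T)>0$ such that no feasible placement is perfect when $0<\gamma<\gamma_0(T)$. For these $\gamma$, Problem 1 has no optimal solution.

(ii) If $m<n$ and $n\ge4$, there is no perfect placement, even without the stealth constraint.

*Proof.* Discard those $T$ with three collinear or four concyclic targets. They form a set of dimension less than $2n$. Let $Y$ be the semialgebraic set of pairs $(S,T)$ in which $T$ is not discarded and $S$ is perfect for $T$. Split it into three parts:

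- $Y_0$, where $S$ is not a ring;
- $Y_1$, where $S$ is a ring whose circle contains at most two targets;
- $Y_2$, where $S$ is a ring whose circle contains exactly three targets.

A ring is given by a center, a radius, and $m$ unit vectors with sum zero. The sum is a submersion except where all the vectors are parallel, which is a one-dimensional set. So the rings form a set of dimension at most

$$
r_m=3+\max(m-2,1).
$$

Projecting onto $S$ and using Lemma 3 gives

$$
\dim Y_0\le2m,\qquad \dim Y_1\le r_m+2,\qquad \dim Y_2\le r_m+3.
$$

If $m<n$ and $n\ge4$, then $r_m\le n$, and all three dimensions are less than $2n$. Discarding the projection of $Y$ onto $T$ proves (ii).

In general $r_m\le n+1$, so $\dim(Y_0\cup Y_1)\le2n$. After discarding another set of dimension less than $2n$, each remaining $T$ has only finitely many placements with $(S,T)\in Y_0\cup Y_1$. Each of them has $\mathcal J_1>0$, because the targets are not collinear.

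If $(S,T)\in Y_2$, then $s_1$ lies on the circumcircle of three targets. Let $D$ be its diameter, and let $t_k,t_\ell$ be two of these targets. The law of sines gives $\mathcal J_1\ge|t_k-t_\ell|^2/D^2$. There are finitely many triples, so $\mathcal J_1$ has a positive lower bound over all perfect placements. Together with Remark 1, this proves (i). ∎

Theorems 1 and 2 give the threshold in the title.

**Corollary 1.** Let $n\ge3$ and $m\ge2$. For almost every $T$, Problem 1 has an optimal solution for every $\gamma>0$ if and only if $m\ge n+1$.

**Remark 3.** The case $m=n=2$ of [1, Thm. 1] is exceptional because two targets lie on arbitrarily large circles. For three non-collinear targets, two sensors can still be perfect, but only on the circumcircle. There $\mathcal J_i$ equals the sum of the squared sines of the angles of the triangle. Four sensors can be perfect at every positive leakage level.

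## V. AN EXPLICIT PLACEMENT

The proof of Theorem 1 gives no value for $C_m$. With about twice as many sensors, both the placement and its radius become explicit.

Let $m\ge2n+3$, fix a radius $R$, and put $W(z)=z\prod_{k}(z-t_k/R)$. For $k\ge n+2$, let $U_k$ be the polynomial with $U_k(0)=0$ whose derivative is the remainder of $kz^{k-1}$ modulo $W$. Consider the real-linear system

$$
u=-U_m-\sum_{j=1}^{n+1}\bar u_jU_{m-j} \tag{12}
$$

for the unknown polynomial $u(z)=\sum_{j=1}^{n+1}u_jz^j$, and set

$$
P(z)=1+z^m+\sum_{j=1}^{n+1}\big(u_jz^j+\bar u_jz^{m-j}\big). \tag{13}
$$

**Theorem 3.** Let $m\ge2n+3$ and $R\ge n\rho\max(8,1/\gamma)$. For every $T$ in the disc $|z|\le\rho$, the system (12) has a unique solution, and (13) has $m$ distinct roots on the unit circle. These roots, multiplied by $R$, form a feasible perfect placement.

*Proof.* Give polynomials $f=\sum_lf_lz^l$ of degree at most $n$ the norm $\sum_l|f_l|5^{-l}$. Multiplication by $z$ modulo $W$ sends $z^l$ to $z^{l+1}$ for $l<n$. It sends $z^n$ to $z^{n+1}-W$, whose norm is at most

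$$
5^{-(n+1)}\Big[\Big(1+\frac5{8n}\Big)^n-1\Big]<5^{-(n+1)}.
$$

So this operator has norm at most $1/5$. Consequently the remainder $f$ of $z^{k-1}$ satisfies $\sum_l|f_l|5^{k-1-l}\le1$.

For $k\ge n+2$ and $l\le n$, the integer $p=k-1-l$ is at least $1$, and

$$
\frac{k}{l+1}\le1+p\le\frac25\,5^p.
$$

Writing $\|\cdot\|_1$ for the sum of the absolute values of the coefficients, we get $\|U_k\|_1\le2/5$. Thus the right side of (12) is a contraction in $u$, and its unique fixed point has $\|u\|_1\le2/3$.

We locate the roots by the usual dominance argument for self-inversive polynomials (compare [14]). On the unit circle,

$$
e^{-\mathrm im\varphi/2}P(e^{\mathrm i\varphi})=2\cos\frac{m\varphi}2+2\operatorname{Re}\big(e^{-\mathrm im\varphi/2}u(e^{\mathrm i\varphi})\big).
$$

This real function alternates in sign at $\varphi=2\pi l/m$ for $l=0,\dots,m$. Hence $P$ has $m$ distinct roots on the circle.

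By (12), $W$ divides $P'$. So $P'(0)=0$, and $P'(z)/z$ vanishes at every $t_k/R$. By (4), the roots are perfect for $T/R$. After scaling by $R$ they are perfect for $T$, and they are feasible by Lemma 1. ∎

## VI. CONCLUSION AND FUTURE RESEARCH

For identical, freely placed range sensors in the plane, $n+2$ sensors can localize any $n$ targets perfectly at any positive leakage level. For almost every arrangement of $n\ge3$ targets, the exact number needed is $n+1$. For almost every arrangement of $n\ge4$ targets, perfect localization needs at least $n$ sensors even without stealth, so stealth costs at most one sensor.

We have not decided whether $n+1$ sensors suffice for every arrangement with $\Delta(T)=0$, or which arrangements admit a perfect placement of exactly $n$ sensors when stealth is not required. It would also be useful to estimate $C_m$, and to find an explicit construction for $n+1\le m\le2n+2$.
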